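# Uniform Convergence in Vector-Valued RKHSs Beyond the Trace: Sharp Rates for Robust Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator-Valued Kernels (OVKs) make it possible to regress onto a Hilbert space, and the Double Representer Theorem of Laforgue et al. (2020) makes this regression computable for robust losses. However, the available Rademacher bounds grow like the square root of the trace of the kernel, and are void for identity decomposable kernels in infinite dimension. This paper asks whether the condition on the loss that makes the dual problem finite dimensional also makes the statistical problem small. We show that it does. For every Lipschitz loss satisfying this condition, the empirical risk converges uniformly on balls at rate $\sqrt{\min\{T,\log(ed)\}/n}$, where $T$ is the number of separable terms in the kernel and $d$ its intrinsic output dimension. This rate is optimal up to an absolute constant for the $\epsilon$-insensitive and Huber losses. The main tool is a new *Khintchine inequality for sums of norms*, proved through the von Neumann entropy of Gaussian kernel embeddings. Fast rates follow for robust regression, without moment assumptions on the outputs.

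## 1. Introduction

Curves, graphs and molecules can be predicted by embedding them in a Hilbert space $\mathcal Y$ and learning a $\mathcal Y$-valued function. OVKs and their vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs, Carmeli et al., 2010) supply the hypothesis classes, both in functional regression (Kadri et al., 2016) and in structured prediction (Brouard et al., 2016). For the square loss, the statistical theory covers trace class kernels (Caponnetto & De Vito, 2007) as well as kernels of the form $k\,\mathbf I_{\mathcal Y}$ (Li et al., 2024). It relies on a closed form for the estimator, which robust losses do not provide.

Laforgue et al. (2020) showed how to train such machines with $\epsilon$-insensitive and Huber losses. Their condition on the loss is that its Fenchel-Legendre transform does not increase under projection onto the span of the training outputs. For generalization they turn to algorithmic stability (Audiffren & Kadri, 2013), because Rademacher bounds need a finite trace (Maurer, 2016; Maurer & Pontil, 2016). This controls the exact minimizer of a strongly convex objective. It does not control an arbitrary function returned by a solver, nor a nonconvex robust loss. Moreover, the trace cannot be removed in general: for convex Lipschitz losses on $\mathbb R^p$, a factor $\sqrt p$ is needed up to logarithms (Schliserman & Koren, 2024). It is therefore natural to ask whether the condition of Laforgue et al., introduced for computational reasons, has a statistical meaning.

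We determine the worst-case rate of uniform convergence under this condition. The factor $\sqrt p$ becomes $\sqrt{\log p}$ for every kernel, with no logarithm of the sample size. For a sum of $T$ separable kernels it also becomes $\sqrt T$, even when $p=\infty$. The smaller of these two factors is unavoidable.

Section 2 recalls the trace bound and states the upper bounds, together with the probabilistic inequality behind them. Section 3 proves their optimality for robust losses, derives fast rates, and discusses related work. All proofs are in the Appendix.

## 2. Uniform Convergence in vv-RKHSs

We first recall the setting and the known bound, and then identify the losses for which it can be improved. Throughout, $\mathcal Y$ is a real separable Hilbert space of dimension at least $3$. The vv-RKHSs are separable and all maps are assumed measurable.

**Definition 1.** A vv-RKHS is a Hilbert space $\mathcal H_{\mathcal K}$ of functions $\mathcal X\to\mathcal Y$ whose evaluation maps $\mathcal K_x^{\#}:h\mapsto h(x)$ are bounded. Its OVK is $\mathcal K(x,x')=\mathcal K_x^{\#}\mathcal K_{x'}$, where $\#$ denotes the adjoint.

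Given i.i.d. copies $(x_i,y_i)_{i\le n}$ of a pair $(X,Y)$, a loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R$ and $\Lambda>0$, an OVK machine solves

$$\min_{h\in\mathcal H_{\mathcal K}}\ \frac1n\sum_{i=1}^n\ell(h(x_i),y_i)+\frac\Lambda2\|h\|^2.\tag{1}$$

Uniform convergence on the ball of radius $R$ is governed by

$$\mathfrak R_n=\frac1n\,\mathbb E_\sigma\sup_{\|h\|\le R}\ \sum_{i=1}^n\sigma_i\,\ell(h(x_i),y_i).$$

**Notation.** The $\sigma_i$ and $\sigma_{ij}$ are independent uniform signs. Hilbert, operator and Hilbert-Schmidt norms are written $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. Projectors are orthogonal, and $C$ is an absolute constant that may change between statements. The risk is centered, $\mathcal R(h)=\mathbb E[\ell(h(X),Y)-\ell(0,Y)]$, so that Lipschitz losses need no moment of $Y$. Its empirical version is $\hat{\mathcal R}_n$.

**Assumption 1.** For all $x$, $\|\mathcal K(x,x)\|_{\rm op}\le\gamma^2$. For every output $y$, $\ell(\cdot,y)$ is $L$-Lipschitz on the centered ball of radius $\gamma R$.

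The standard tool for bounding $\mathfrak R_n$ is vector contraction.

**Theorem 1** (Theorem 3 and Section 4.3 in Maurer, 2016). *Let $\Theta$ be countable, and let $\psi_i:\Theta\to\mathbb R$ and $\Psi_i:\Theta\to\ell^2$ satisfy $|\psi_i(h)-\psi_i(h')|\le\|\Psi_i(h)-\Psi_i(h')\|$. Then*

$$\mathbb E\sup_{h\in\Theta}\sum_i\sigma_i\psi_i(h)\le\sqrt2\ \mathbb E\sup_{h\in\Theta}\sum_{i,j}\sigma_{ij}\Psi_i(h)_j .$$

*In particular, under Assumption 1, $\ \mathfrak R_n\le\frac{\sqrt2LR}{n}\big(\sum_i\operatorname{Tr}\mathcal K(x_i,x_i)\big)^{1/2}$.*

### 2.1. Contraction for Axial Losses

The relevant property of the loss is a symmetry.

**Definition 2.** A loss is *axial* if for each $y$ there are a unit vector $e_y$ and a function $F_y$ such that

$$\ell(u,y)=F_y\big(\langle u,e_y\rangle,\ \|u-\langle u,e_y\rangle e_y\|\big)\qquad\text{for all }u\in\mathcal Y.$$

All losses $f(\|u-y\|)$ and $f(\langle u,y\rangle)$ are axial, whether convex or not. So is every loss that meets the first assumption of Laforgue et al. (2020) on all samples.

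**Proposition 1.** *Let each $\ell(\cdot,y)$ be convex and continuous, with Fenchel-Legendre transform $\ell_y^\star$. Suppose that $\ell_{y_i}^\star(\Pi\alpha)\le\ell_{y_i}^\star(\alpha)$ for every finite family $y_1,\dots,y_n$, every $i$ and every $\alpha\in\mathcal Y$, where $\Pi$ projects onto $\operatorname{span}(y_1,\dots,y_n)$. Then $\ell$ is axial.*

See Appendix A.1 for the proof. Part of our result uses the following kernel structure, which Laforgue et al. introduce to simplify their dual problem.

**Assumption 2.** There are scalar kernels $k_t$ and bounded positive semi-definite operators $A_t$ such that $\mathcal K=\sum_{t=1}^Tk_tA_t$.

Under Assumption 2 we write $\bar k=\sum_t\|A_t\|_{\rm op}k_t$. If no such decomposition exists, we set $T=\infty$.

**Theorem 2.** *Let $\ell$ be axial, let Assumption 1 hold, and let $v\ge\frac1n\sum_i\|\mathcal K(x_i,x_i)\|_{\rm op}$.*

*(i) For every $d\ge1$ such that $\frac1n\sum_i\operatorname{Tr}\mathcal K(x_i,x_i)\le dv$,*

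$$\mathfrak R_n\le CLR\sqrt{\frac{v\log(ed)}{n}} .$$

*(ii) Under Assumption 2, with no condition on the trace,*

$$\mathfrak R_n\le5LR\sqrt{\frac{vT}{n}} .$$

The proof is in Appendix A.3. In the same notation, Theorem 1 gives $LR\sqrt{2vd/n}$. Part (i) thus replaces the intrinsic dimension $d$ by its logarithm. One may always take $d=\dim\mathcal Y$ when this is finite.

**Remark 1.** For $\mathcal K=k\,\mathbf I_{\mathcal Y}$, part (ii) is five times the classical scalar bound. In contrast, the constant that our proof gives in part (i) is very large, so that part should be read as a statement about rates.

### 2.2. A Khintchine Inequality for Sums of Norms

Part (i) rests on the following inequality, which is our main technical result.

**Theorem 3.** *Let $B_1,\dots,B_n$ be linear operators from a real Hilbert space into Hilbert spaces. Suppose that $\sum_i\|B_i\|_{\rm op}^2\le V$ and $\sum_i\|B_i\|_{\rm HS}^2\le dV$, with $d\ge1$. Then*

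$$\mathbb E\sup_{\|h\|\le1}\ \sum_{i=1}^n\sigma_i\|B_ih\|\ \le\ C\sqrt{V\log(ed)} .$$

**Remark 2.** For squared norms, the supremum is an eigenvalue of $\sum_i\sigma_iB_i^{\#}B_i$, and the noncommutative Khintchine inequality applies (Lust-Piquard & Pisier, 1991). But the square root is not Lipschitz at zero. For $n$ contractions, truncating it near zero only gives order $n^{3/4}$ instead of $n^{1/2}$.

The proof, in Appendix A.2, has two stages. First, each dyadic scale of $\|B_ih\|$ receives its own independent signs. Second, the correlation of the maximizer with the signs of one scale is bounded by an entropy decrement. These decrements telescope across scales, which is why no logarithm of $n$ or of the ambient dimension appears.

## 3. Application to Robust Regression

We now specialize to losses $\ell(u,y)=f(\|u-y\|)$. We show that Theorem 2 gives their exact worst-case rate, and then localize it.

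### 3.1. Exact Rates for Three Robust Losses

The losses of Laforgue et al. (2020) have the following constants. In the last line, outputs are assumed bounded by $M_{\mathcal Y}$.

| Loss | $f(r)$ | $L$ |
|---|---|---|
| $\epsilon$-SVR | $(r-\epsilon)_+$ | $1$ |
| $\kappa$-Huber | $r^2/2$ if $r\le\kappa$, and $\kappa(r-\kappa/2)$ otherwise | $\kappa$ |
| $\epsilon$-Ridge | $(r-\epsilon)_+^2$ | $2(\gamma R+M_{\mathcal Y}-\epsilon)_+$ |

**Corollary 1.** *Let $\ell$ be axial, let Assumption 1 hold, and set $\tau=\mathbb E\operatorname{Tr}\mathcal K(X,X)/\gamma^2$. With probability at least $1-\delta$,*

$$\sup_{\|h\|\le R}\big(\mathcal R(h)-\hat{\mathcal R}_n(h)\big)\le CL\gamma R\sqrt{\frac{\min\{T,\log(e+\tau)\}+\log(1/\delta)}{n}} .$$

*The same bound without $\log(1/\delta)$ holds in expectation.*

This covers every function of the ball, including approximate solutions of (1), solutions for a data-driven $\Lambda$, and local minimizers for nonconvex losses such as Tukey's biweight. The next result shows that the rate cannot be improved.

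**Theorem 4.** *Let $n,T\ge2$ and $p\ge16$ be integers, let $\gamma,R>0$, and let $f$ be nondecreasing. There are a shift-invariant OVK on a finite group and a law for $(X,Y)$, with $\mathcal Y=\mathbb R^p$ and $Y=0$, such that $\|\mathcal K(x,x)\|_{\rm op}\le\gamma^2$, Assumption 2 holds, and*

$$\mathbb E\sup_{\|h\|\le R}\big(\mathcal R(h)-\hat{\mathcal R}_n(h)\big)\ge\frac{f(\gamma R)-f(0)}{11}\sqrt{\frac{\min\{T,\log p,n\}}{n}} .$$

Both results are proved in Appendix A.4. If $\epsilon\le\gamma R/2$ and $\kappa,M_{\mathcal Y}\le\gamma R$, each of the three losses satisfies $f(\gamma R)-f(0)\ge L\gamma R/16$. Moreover $\tau\le p$, and the deviation never exceeds $2L\gamma R$. Up to absolute constants, the worst-case uniform deviation is therefore

$$L\gamma R\,\sqrt{\frac{\min\{T,\log p,n\}}{n}} .$$

**Remark 3.** Stability bounds depend on neither $T$ nor $p$. Theorem 4 shows that this cannot extend from the minimizer to the whole ball. In particular, approximating a shift-invariant OVK by more and more separable terms can make uniform convergence arbitrarily slow.

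### 3.2. Localized Analysis

Since Theorem 2 holds for all kernels, it can be localized by changing the norm. Let $\Sigma=\mathbb E[\mathcal K_X\mathcal K_X^{\#}]$, defined weakly, and let $\lambda>0$. With the norm $\|h\|_\lambda^2=\mathbb E\|h(X)\|^2+\lambda\|h\|^2$, the space $\mathcal H_{\mathcal K}$ has kernel $\mathcal K_\lambda(x,x')=\mathcal K_x^{\#}(\Sigma+\lambda)^{-1}\mathcal K_{x'}$. Define $\bar k_\lambda$ from $\bar k$ in the same way, and set

$$N_{\rm op}=\mathbb E\|\mathcal K_\lambda(X,X)\|_{\rm op},\qquad N_{\rm tr}=\mathbb E\operatorname{Tr}\mathcal K_\lambda(X,X),$$

$$\mathcal N(\lambda)=\min\Big\{\mathbb E\,\bar k_\lambda(X,X),\ \ N_{\rm op}\log\frac{eN_{\rm tr}}{N_{\rm op}}\Big\}.$$

The first entry is omitted if $T=\infty$. The second never exceeds $N_{\rm tr}$, the effective dimension of Caponnetto & De Vito (2007).

**Assumption 3.** There are $h^*$ with $\|h^*\|\le R$ and $\mu>0$ such that $\mathcal R(h)-\mathcal R(h^*)\ge\mu\,\mathbb E\|h(X)-h^*(X)\|^2$ whenever $\|h-h^*\|\le3R$.

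**Theorem 5.** *Let $f$ be convex, nondecreasing and $L$-Lipschitz on $\mathbb R_+$, and let Assumptions 1 and 3 hold. Suppose that $t,\lambda>0$ satisfy*

$$n\lambda\ge C\left(\frac{L^2(\mathcal N(\lambda)+t)}{\mu^2R^2}+\frac{L\gamma t}{\mu R}\right).$$

*Then, with probability at least $1-e^{-t}$, the solution $\hat h$ of (1) with $\Lambda=2\mu\lambda$ satisfies $\mathbb E_X\|\hat h(X)-h^*(X)\|^2\le9\lambda R^2$.*

Assumption 3 follows from conditions that do not restrict the tails of the noise.

**Proposition 2.** *Let $\|\mathcal K(x,x)\|_{\rm op}\le\gamma^2$ and $\|h^*\|\le R$, and suppose that $h^*(X)$ almost surely minimizes the conditional risk given $X$. Put $\xi=h^*(X)-Y$. Assumption 3 holds in each of the following cases.*

- *For the Huber loss, if $\mathbb P(\|\xi\|\le\kappa/2\mid X)\ge\pi_0>0$, with $\mu=\pi_0\min\{\frac12,\frac{\kappa}{12\gamma R}\}$.*
- *For the $\epsilon$-SVR loss, if $\mathbb P(\|\xi\|=\epsilon)=0$ and*

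$$\mathbb E\Big[\frac{\mathbb 1\{\|\xi\|>\epsilon\}}{\|\xi\|+3\gamma R}\Big(\mathbf I-\frac{\xi\otimes\xi}{\|\xi\|^2}\Big)\ \Big|\ X\Big]\succeq2\mu\,\mathbf I .$$

See Appendix A.5 for both proofs. As an example, let $\mathcal K=k\,\mathbf I_{\mathcal Y}$, where $k$ has effective dimension $O(\lambda^{-\beta})$. Theorem 5 then gives the rate $n^{-1/(1+\beta)}$ of scalar least squares, for outputs that may be infinite dimensional and have no mean.

### 3.3. Related Work

Logarithmic dependence on the output dimension is known for linear predictors when the loss is Lipschitz for the supremum norm (Lei et al., 2019). The Euclidean norm has constant $\sqrt p$ in that sense, so these results do not improve on Theorem 1 for our losses. Park & Muandet (2023) treat Hilbert-valued classes under entropy conditions on the output set. Sums of norms also arise in sparsification (Jambulapati et al., 2023; Manoj & Ovsiankin, 2023), where the guarantees are multiplicative and depend polynomially on the ambient dimension.

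Several ingredients of our proofs come from elsewhere.

- Proposition 1 adapts the repeated projection argument of Dinuzzo & Schölkopf (2012).
- Theorem 2(ii) uses the classical Gaussian embedding of a Hilbert space into $L^1$. Woodruff & Yasuda (2024) use this embedding to remove the output dimension from sampling bounds.
- In Theorem 3, revealing signs one at a time and applying Holevo's bound is the argument of Nayak (1999), brought to learning theory by Aaronson (2007). The telescoping across scales is modeled on the converse for priority encoding transmission (Albanese et al., 1996). Entropies of kernel covariance operators are studied by Bach (2023).
- Theorem 4 builds on the example of Shalev-Shwartz et al. (2010), in which uniform convergence fails in dimension $2^n$. Our version also controls $T$ and is shift-invariant.
- Theorem 5 follows the usual localization by convexity, as in Alquier et al. (2019).

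## 4. Conclusion

The condition on the loss behind the Double Representer Theorem also controls statistical complexity. Under it, the worst-case rate of uniform convergence in a vv-RKHS depends on the output dimension only through its logarithm, and not at all for a fixed number of separable terms. Robust OVK machines thus admit uniform guarantees and fast rates beyond the trace class. It would be useful to find a proof of Theorem 3 with a small constant, and to determine whether it has a martingale version suited to online learning.

## A. Technical Proofs

There are finitely many sign patterns $(\sigma_i)_{i\le n}$. To bound a Rademacher average, it therefore suffices to bound it uniformly over finite subsets of the index set. We use this reduction freely.

### A.1. Proof of Proposition 1

Fix $y$, and let $\Pi$ project onto $\operatorname{span}(y,y')$ for an arbitrary $y'$. Biconjugation and the hypothesis give

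$$\ell(\Pi u,y)=\sup_\alpha\big\{\langle\Pi\alpha,u\rangle-\ell_y^\star(\alpha)\big\}\le\sup_\alpha\big\{\langle\Pi\alpha,u\rangle-\ell_y^\star(\Pi\alpha)\big\}\le\ell(u,y).$$

Let $w,w'\in y^\perp$ have the same nonzero norm. They lie in a common plane of $y^\perp$, in which $w'$ is the rotation of $w$ by some angle $\theta$. Starting from $ty+w$, apply the above inequality $N$ times, taking for $y'$ the rotations of $w$ by $\theta/N,2\theta/N,\dots,\theta$. This yields

$$\ell\big(ty+\cos^N(\theta/N)\,w',\,y\big)\le\ell(ty+w,y).$$

Letting $N\to\infty$ and then exchanging $w$ and $w'$, we get $\ell(ty+w',y)=\ell(ty+w,y)$. Hence $\ell$ is axial, with $e_y=y/\|y\|$ if $y\ne0$ and any unit vector if $y=0$. ∎

### A.2. Proof of Theorem 3

#### A.2.1. Entropy of Gaussian Kernel Embeddings

A *state* is a positive operator $\rho$ of trace one on a separable complex Hilbert space. Its entropy is $S(\rho)=-\operatorname{Tr}\rho\log\rho$. We use three standard facts, all valid in infinite dimension (Ohya & Petz, 1993; for the third, Holevo, 1973, and Yuen & Ozawa, 1993).

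- **Klein's inequality.** For all states $\rho,\omega$, $S(\rho)\le-\operatorname{Tr}(\rho\log\omega)$. For a random state, taking $\omega=\mathbb E\rho$ gives concavity: $\mathbb ES(\rho)\le S(\mathbb E\rho)$.
- **Subadditivity.** The entropy of a state on a tensor product is at most the sum of the entropies of its two partial traces, with equality for product states.
- **Holevo's bound.** Let $\rho_\pm$ have finite entropy, let $0\preceq O\preceq\mathbf I$, and put $q_\pm=\operatorname{Tr}(\rho_\pm O)$. The mutual information between a uniform sign $\sigma$ and a Bernoulli variable of parameter $q_\sigma$ is at most $\chi=S\big(\frac{\rho_++\rho_-}2\big)-\frac{S(\rho_+)+S(\rho_-)}2$.

Let $\bar q=(q_++q_-)/2$. By Pinsker's inequality applied to the posterior law of $\sigma$ given the outcome $1$, this mutual information is at least $(q_+-q_-)^2/(8\bar q)$. Therefore

$$\frac{q_+-q_-}{2}\le\sqrt{2\chi\bar q}.\tag{2}$$

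For $z\in\mathbb C^D$, define the unit vector

$$\phi(z)=e^{-\|z\|^2/2}\big(z^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^D}\in\ell^2(\mathbb N^D).$$

These vectors span a dense subspace and satisfy $\phi(z,z')=\phi(z)\otimes\phi(z')$. Their inner products are $\langle\phi(z),\phi(w)\rangle=\exp(z^*w-\|z\|^2/2-\|w\|^2/2)$, which is the Gaussian kernel for real arguments.

For a square integrable random vector $Z$, put $\rho_Z=\mathbb E[\phi(Z)\phi(Z)^*]$ and $S(Z)=S(\rho_Z)$. We write $\mathcal{CN}(W)$ for the centered circular complex Gaussian law with covariance $W$, and

$$\eta(\nu)=\log(1+\nu)+\nu\log(1+1/\nu).$$

The next lemma collects familiar properties of these states, known in quantum optics as mixtures of coherent states.

**Lemma 1.** *Let $\Pi$ be a projector, let $\nu>0$, and let $G\sim\mathcal{CN}(\nu\Pi)$ be independent of $Z$.*

*(a) $S(UZ+a)=S(Z)$ for every unitary $U$ and vector $a$. If $Z'$ is independent of $Z$, then $S(Z+Z')\ge S(Z)$.*

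*(b) $S(G)=\eta(\nu)\operatorname{rank}\Pi$. If $\Pi=\mathbf I$, then $S(Z+G)-S(G)\le\log(1+1/\nu)\,\mathbb E\|Z\|^2$. In particular $S(Z)<\infty$.*

*(c) $S(\sqrt2Z+G)-S(G)\le2\big(S(Z+G)-S(G)\big)$.*

*Proof.* (a) The maps $\phi(z)\mapsto\phi(Uz)$ and $\phi(z)\mapsto e^{-\mathrm i\operatorname{Im}(a^*z)}\phi(z+a)$ preserve inner products, so they extend to unitary operators. This gives the invariance. The inequality follows by conditioning on $Z'$ and using concavity.

(b) In dimension one with variance $\nu$, integration in polar coordinates shows that $\rho_G$ is diagonal with entries $\nu^\alpha/(1+\nu)^{\alpha+1}$. Its entropy is $\eta(\nu)$. The first claim follows by diagonalizing $\Pi$.

If $\Pi=\mathbf I$, then $-\log\rho_G$ is diagonal with entries $D\log(1+\nu)+|\alpha|\log(1+1/\nu)$. Since $\sum_\alpha|\alpha|\,|\phi(z)_\alpha|^2=\|z\|^2$, Klein's inequality gives

$$S(Z+G)\le D\log(1+\nu)+\big(\mathbb E\|Z\|^2+D\nu\big)\log(1+1/\nu).$$

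This is the second claim. Finiteness of $S(Z)$ then follows from (a).

(c) Let $G'$ be an independent copy of $G$. The unitary map $(z,z')\mapsto(z+z',z-z')/\sqrt2$ sends $(Z+G,Z+G')$ to a vector distributed as $(\sqrt2Z+G,G')$. By (a) and subadditivity,

$$S(\sqrt2Z+G)+S(G)=S\big((Z+G,Z+G')\big)\le2S(Z+G).\qquad∎$$

The functions that we need are linear in the noisy embedding.

**Lemma 2.** *Let $Q$ be a projector of $\mathbb R^D$, and let $G,G'$ be independent with law $\mathcal{CN}(\nu(\mathbf I-Q))$. Let $M,N$ be real positive semi-definite matrices such that*

$$M\preceq\tfrac12\mathbf I,\qquad\nu\operatorname{Tr}M\le\tfrac12,\qquad N\preceq\mathbf I,\qquad N=QNQ.\tag{3}$$

*Then there are $\theta\in[\frac12,1]$ and an operator $0\preceq O\preceq\mathbf I$ such that, for all $x\in\mathbb R^D$,*

$$\operatorname{Tr}\big(\rho_{(x+G,\,x+G')}\,O\big)=\theta\,e^{-x^\top Mx}\big(1-e^{-x^\top Nx}\big).$$

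*Proof.* For every matrix $0\preceq A\preceq\mathbf I$ there is an operator $0\preceq\Gamma_A\preceq\mathbf I$ with $\langle\phi(z),\Gamma_A\phi(z)\rangle=e^{-z^*Az}$. Indeed, if $A=\operatorname{diag}(a_l)$, take the diagonal operator with entries $\prod_l(1-a_l)^{\alpha_l}$. The general case follows by a unitary change of coordinates.

Let $W=\nu M^{1/2}(\mathbf I-Q)M^{1/2}$ be the covariance of $M^{1/2}G$. Since $\operatorname{Tr}W\le\frac12$, the matrix $M'=M^{1/2}(\mathbf I-W)^{-1}M^{1/2}$ satisfies $0\preceq M'\preceq2M\preceq\mathbf I$. For a scalar $\zeta\sim\mathcal{CN}(w)$ with $w<1$, a Gaussian integral gives

$$\mathbb E\,e^{-|a+\zeta|^2/(1-w)}=(1-w)e^{-|a|^2}.$$

Applying this in an eigenbasis of $W$, we obtain

$$\mathbb E\,e^{-(x+G)^*M'(x+G)}=\theta e^{-x^\top Mx},\qquad\theta=\det(\mathbf I-W)\ge1-\operatorname{Tr}W\ge\tfrac12 .$$

Finally $NG'=0$, so $O=\Gamma_{M'}\otimes(\mathbf I-\Gamma_N)$ has the required property. ∎

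#### A.2.2. One Entropy Budget for All Scales

**Lemma 3.** *Let $\Theta$ be a finite subset of the unit ball of $\mathbb R^D$, and let $\nu>0$. Let $0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_J$ be projectors, and put $\delta_j=\operatorname{rank}Q_j-\operatorname{rank}Q_{j-1}$. For $i\le n$ and $0\le j\le J$, let $(M_i,N_{ij},Q_j)$ satisfy (3), and define*

$$q_{ij}(h)=e^{-2^jh^\top M_ih}\big(1-e^{-2^jh^\top N_{ij}h}\big),\qquad\mathcal I=\log(1+1/\nu)+\eta(\nu)\sum_{j=0}^J2^{-j}\delta_j .$$

*Then, for all $b_1,\dots,b_n\ge0$,*

$$\mathbb E\max_{h\in\Theta}\sum_{i,j}\sigma_{ij}\,b_i2^{-j/2}q_{ij}(h)\le\Big(8\,\mathcal I\ \max_{h\in\Theta}\sum_{i,j}b_i^2q_{ij}(h)\Big)^{1/2}.$$

*Proof.* Let $h_\sigma$ be a maximizer, and let $Z=(h_\sigma,h_\sigma)\in\mathbb C^{2D}$. For $-1\le j\le J$, let $G_j\in\mathbb C^{2D}$ consist of two independent $\mathcal{CN}(\nu(\mathbf I-Q_j))$ vectors, independent of the signs.

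Reveal the signs scale by scale. Let $\mathcal F_{j,i}$ be generated by all signs of scales smaller than $j$, together with $\sigma_{1j},\dots,\sigma_{ij}$. Thus $\mathcal F_{0,0}$ is trivial and $\mathcal F_{j,0}=\mathcal F_{j-1,n}$. Define

$$H_{j,i}=\mathbb E\,S\big(2^{j/2}Z+G_j\,\big|\,\mathcal F_{j,i}\big)-S(G_j),$$

where $S(\cdot\mid\mathcal F)$ is the entropy computed under the conditional law. Lemma 1(a) gives $H_{j,i}\ge0$. Concavity gives $\chi_{ij}:=H_{j,i-1}-H_{j,i}\ge0$.

*Correlation costs entropy.* Fix an atom of $\mathcal F_{j,i-1}$. Let $\rho_\pm$ be the states of $2^{j/2}Z+G_j$ given this atom and $\sigma_{ij}=\pm1$. Apply (2) with the operator of Lemma 2 for $(M_i,N_{ij},Q_j)$, and average over the atoms using the Cauchy-Schwarz inequality. This gives $\theta\,\mathbb E[\sigma_{ij}q_{ij}(h_\sigma)]\le\big(2\chi_{ij}\,\theta\,\mathbb Eq_{ij}(h_\sigma)\big)^{1/2}$. Since $\theta\ge\frac12$,

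$$\mathbb E[\sigma_{ij}q_{ij}(h_\sigma)]\le\big(4\chi_{ij}\,\mathbb Eq_{ij}(h_\sigma)\big)^{1/2}.\tag{4}$$

*The costs telescope.* In law, $G_{j-1}$ is the sum of $G_j$ and an independent vector. Moreover $S(G_{j-1})-S(G_j)=2\delta_j\eta(\nu)$ by Lemma 1(b). Lemma 1(a) therefore gives

$$H_{j,0}\le\mathbb E\,S\big(2^{j/2}Z+G_{j-1}\,\big|\,\mathcal F_{j,0}\big)-S(G_{j-1})+2\delta_j\eta(\nu).$$

For $j=0$, we bound the right-hand side by Lemma 1(b), using $\|Z\|^2\le2$. For $j\ge1$, we apply Lemma 1(c) on each atom of $\mathcal F_{j-1,n}$. We obtain

$$H_{0,0}\le2\log(1+1/\nu)+2\delta_0\eta(\nu),\qquad H_{j,0}\le2H_{j-1,n}+2\delta_j\eta(\nu).$$

Since $H_{J,n}\ge0$, it follows that

$$\sum_{i,j}2^{-j}\chi_{ij}=\sum_{j=0}^J2^{-j}(H_{j,0}-H_{j,n})\le H_{0,0}+\sum_{j=1}^J2^{-j}\big(H_{j,0}-2H_{j-1,n}\big)\le2\,\mathcal I.\tag{5}$$

Multiply (4) by $b_i2^{-j/2}$ and sum over $i$ and $j$. The Cauchy-Schwarz inequality and (5) give the claim. ∎

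#### A.2.3. From Norms to Scales

We now prove Theorem 3.

**Step 1: normalization.** Fix a finite subset $\Theta$ of the unit ball. Restrict the $B_i$ to the span of $\Theta$, discard those that vanish, and project $\Theta$ onto the orthogonal complement of their common kernel. We may then assume that the domain is $\mathbb R^D$ and that the common kernel is trivial. Set

$$b_i^2=\max\big\{\|B_i\|_{\rm op}^2,\ \|B_i\|_{\rm HS}^2/d\big\},\qquad b^2=\sum_ib_i^2\le2V,\qquad\tilde B_i=B_i/b_i .$$

Then $\|\tilde B_i\|_{\rm op}\le1$ and $\|\tilde B_i\|^2_{\rm HS}\le d$. Write $r_i(h)=\|\tilde B_ih\|\in[0,1]$.

The matrix $\bar M=b^{-2}\sum_iB_i^{\#}B_i$ satisfies $0\prec\bar M\preceq\mathbf I$ and $\operatorname{Tr}\bar M\le d$. For $l\ge0$, let $P_l$ be its spectral projector for the interval $(2^{-l-1},2^{-l}]$. For all $x\in\mathbb R^D$,

$$\sum_l2^{-l}\operatorname{rank}P_l\le2d,\qquad\sum_ib_i^2\|\tilde B_ix\|^2\le b^2\sum_l2^{-l}\|P_lx\|^2.\tag{6}$$

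Choose $J$ so that $2^Jr_i(h)^2>\frac12$ whenever $h\in\Theta$ and $r_i(h)>0$. For $0\le j\le J$, let $\Pi_{j0}=P_0+\dots+P_j$, and let $\Pi_{jm}=P_{j+m}$ for $m\ge1$. Then $\sum_{m\ge0}\Pi_{jm}=\mathbf I$, with finitely many nonzero terms. For $a\in\{1,2\}$, define

$$u_{ij}(h)=e^{-2^jr_i(h)^2/4},\qquad w_{ijm}(h)=1-e^{-2^j\|\tilde B_i\Pi_{jm}h\|^2},\qquad\Psi_{ijma}=2^{-j/2}u_{ij}^a\,w_{ijm}.$$

**Step 2: the norm is a Lipschitz function of these features.** Let $c_m=(m+1)(m+2)$, so that $\sum_{m\ge0}1/c_m=1$. We claim that for $h,h'\in\Theta$,

$$|r_i(h)-r_i(h')|\le53\Big(\sum_{j,m,a}c_m^4\big(\Psi_{ijma}(h)-\Psi_{ijma}(h')\big)^2\Big)^{1/2}.\tag{7}$$

By symmetry, assume $r=r_i(h)>r'=r_i(h')$. Choose $0\le j\le J$ with $\frac12<2^jr^2\le1$. By the triangle inequality, some $m$ satisfies $\|\tilde B_i\Pi_{jm}h\|\ge r/c_m$. Let $u,w$ and $u',w'$ be the values of $u_{ij},w_{ijm}$ at $h$ and at $h'$. Then

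$$u\ge e^{-1/4},\qquad w\ge1-e^{-1/(2c_m^2)}\ge\frac1{4c_m^2},$$

$$u'-u\ge e^{-1/4}\,\frac{2^j(r^2-r'^2)}{4}\ge e^{-1/4}\,\frac{2^{j/2}(r-r')}{4\sqrt2}.$$

On the other hand, $uw(u'-u)=u'(uw-u'w')-(u^2w-u'^2w')$, and $u'\le1$. Combining these facts,

$$r-r'\le16\sqrt{2e}\ c_m^2\sum_{a=1}^2\big|\Psi_{ijma}(h)-\Psi_{ijma}(h')\big|.$$

Since $32\sqrt e\le53$, this proves (7). Theorem 1 and subadditivity of the maximum now give

$$\mathbb E\max_{h\in\Theta}\sum_i\sigma_i\|B_ih\|\le75\sum_{m\ge0}\sum_{a=1}^2c_m^2E_{ma},\qquad E_{ma}=\mathbb E\max_{h\in\Theta}\sum_{i,j}\sigma_{ij}b_i\Psi_{ijma}(h).\tag{8}$$

**Step 3: the entropy budget.** Fix $m$ and $a$. We bound $E_{ma}$ by Lemma 3, with

$$\nu=\frac{2^{-m}}d,\qquad Q_j=P_0+\dots+P_{j+m}\ \ (j\ge0),\qquad M_i=\frac a4\tilde B_i^{\#}\tilde B_i,\qquad N_{ij}=\Pi_{jm}\tilde B_i^{\#}\tilde B_i\Pi_{jm}.$$

Condition (3) holds, and $q_{ij}=u_{ij}^aw_{ijm}$. By (6),

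$$\sum_j2^{-j}\delta_j\le2^m\sum_l2^{-l}\operatorname{rank}P_l\le2/\nu .$$

Since $\eta(\nu)\le\nu\big(1+\log(1+1/\nu)\big)$, we get

$$\mathcal I\le3\log(1+2^md)+2\le5(m+1)\log(ed).\tag{9}$$

**Step 4: the total mass of the features.** We claim that for every $h\in\Theta$,

$$\sum_{i,j}b_i^2q_{ij}(h)\le18\cdot2^{-m}b^2.\tag{10}$$

If $m\ge1$, then $q_{ij}(h)\le2^j\|\tilde B_iP_{j+m}h\|^2$. By (6), the sum is at most $2^{-m}b^2\sum_j\|P_{j+m}h\|^2\le2^{-m}b^2$.

If $m=0$, put $t_{ij}=2^jr_i(h)^2$. Then

$$q_{ij}(h)\le e^{-t_{ij}/4}\,2^j\|\tilde B_i\Pi_{j0}h\|^2\le2t_{ij}e^{-t_{ij}/4}+2^{j+1}\|\tilde B_i(\mathbf I-\Pi_{j0})h\|^2.$$

The inequality $te^{-t/4}\le2\int_{t/2}^te^{-s/4}\,ds$ gives $\sum_jt_{ij}e^{-t_{ij}/4}\le8$, so the first terms contribute at most $16b^2$. By (6), the second terms contribute at most

$$2b^2\sum_l\|P_lh\|^2\sum_{j<l}2^{j-l}\le2b^2.$$

This proves (10).

**Conclusion.** Lemma 3, (9), (10) and $b^2\le2V$ give

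$$E_{ma}\le\big(1440\,(m+1)\,2^{-m}\,V\log(ed)\big)^{1/2}.$$

The series $\sum_mc_m^2\sqrt{(m+1)2^{-m}}$ converges. Hence (8) proves the theorem, with a constant that does not depend on $\Theta$. ∎

### A.3. Proof of Theorem 2

Let $e_i=e_{y_i}$, and let $P_i^\perp$ project onto $e_i^\perp$. For a unit vector $e'\perp e_i$ and $r\ge0$, we have $F_{y_i}(t,r)=\ell(te_i+re',y_i)$. So $F_{y_i}$ is $L$-Lipschitz on the half-disc of radius $\gamma R$. Apply Theorem 1 to the two features $\langle h(x_i),e_i\rangle$ and $\|P_i^\perp h(x_i)\|$. The first is linear in $h$, and is handled by the Cauchy-Schwarz and Jensen inequalities. We get

$$n\,\mathfrak R_n\le\sqrt2LR\Big[\Big(\sum_i\|\mathcal K(x_i,x_i)\|_{\rm op}\Big)^{1/2}+E\Big],\qquad E=\mathbb E\sup_{\|h\|\le1}\sum_i\sigma_i\|P_i^\perp h(x_i)\|.\tag{11}$$

**Part (i).** The operators $B_i=P_i^\perp\mathcal K_{x_i}^{\#}$ satisfy $\|B_i\|_{\rm op}^2\le\|\mathcal K(x_i,x_i)\|_{\rm op}$ and $\|B_i\|_{\rm HS}^2\le\operatorname{Tr}\mathcal K(x_i,x_i)$. Theorem 3 with $V=nv$ bounds $E$, and the claim follows from (11).

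**Part (ii).** Discard the terms with $A_t=0$, and let $\varphi_t$ be a feature map of $k_t$. By the feature description of vv-RKHSs (Carmeli et al., 2010), every $h\in\mathcal H_{\mathcal K}$ can be written

$$h(x)=\sum_tA_t^{1/2}W_t\varphi_t(x),\qquad\sum_t\|W_t\|_{\rm HS}^2=\|h\|^2.$$

The vector $\varphi=(\|A_t\|_{\rm op}^{1/2}\varphi_t)_{t\le T}$ is a feature map of $\bar k$. Concatenating the operators $A_t^{1/2}W_t/\|A_t\|_{\rm op}^{1/2}$ gives

$$h(x)=W\varphi(x),\qquad\|W\|_{\rm HS}\le\|h\|.\tag{12}$$

Put $\varphi^i=\varphi(x_i)$ and $U=\sum_i\|\varphi^i\|^2$. Since $k_t(x,x)A_t\preceq\mathcal K(x,x)$ for each $t$, we have $U\le nvT$.

Fix a finite set of operators $W$ with $\|W\|_{\rm HS}\le1$. Let $g$ be a standard Gaussian vector in a finite dimensional subspace of $\mathcal Y$ containing all the $e_i$ and $W\varphi^i$. Define the linear forms

$$a_i^g(w,W)=\langle w,\varphi^i\rangle-\langle g,e_i\rangle\langle e_i,W\varphi^i\rangle .$$

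Their squared norms are $\|\varphi^i\|^2(1+\langle g,e_i\rangle^2)$. We have

$$\mathbb E_g|a_i^g(W^{\#}g,W)|=\mathbb E_g|\langle g,P_i^\perp W\varphi^i\rangle|=\sqrt{2/\pi}\,\|P_i^\perp W\varphi^i\|,\qquad\mathbb E_g\|W^{\#}g\|^2\le1 .$$

Hence, for every $s>0$,

$$\sqrt{\tfrac2\pi}\,\max_W\sum_i\sigma_i\|P_i^\perp W\varphi^i\|\le s+\mathbb E_g\sup_{w,W}\Big\{\sum_i\sigma_i|a_i^g(w,W)|-\frac s2\big(\|w\|^2+\|W\|_{\rm HS}^2\big)\Big\},$$

where the last supremum is unconstrained.

The scalar contraction principle (Meir & Zhang, 2003) states that $\mathbb E\sup\{c+\sum_i\sigma_i\psi_i(a_i)\}\le\mathbb E\sup\{c+\sum_i\sigma_ia_i\}$, for $1$-Lipschitz $\psi_i$ and arbitrary real functions $c,a_i$ of the parameter. After taking $\mathbb E_\sigma$, we may thus remove the absolute values. The supremum then equals $\|\sum_i\sigma_ia_i^g\|^2/(2s)$, whose expectation over $\sigma$ and $g$ is $U/s$.

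Optimizing in $s$ gives $E\le\sqrt{2\pi U}$. We conclude with (11), since $\sqrt2(1+\sqrt{2\pi})\le5$. ∎

### A.4. Proofs of Corollary 1 and Theorem 4

#### A.4.1. Upper Bound

By symmetrization, the expected supremum is at most $2\,\mathbb E\mathfrak R_n$. Apply Theorem 2 with $v=\gamma^2$ and $d=1+\sum_i\operatorname{Tr}\mathcal K(x_i,x_i)/(n\gamma^2)$. Jensen's inequality gives $\mathbb E\sqrt{\log(ed)}\le\sqrt{2\log(e+\tau)}$, which proves the bound in expectation.

The centered losses are bounded by $L\gamma R$ in absolute value. By McDiarmid's inequality, the supremum exceeds its mean by more than $L\gamma R\sqrt{2\log(1/\delta)/n}$ with probability at most $\delta$. ∎

#### A.4.2. Lower Bound

Let $m$ be the largest power of two not exceeding $\min\{T,n,\log_4p\}$. Then

$$m\ge2,\qquad m\,2^m\le p,\qquad m\ge\tfrac13\min\{T,\log p,n\}.$$

Let $\mathcal X=(\mathbb Z/2\mathbb Z)^{\log_2m}$, and let $(\mathbf e_x)$ be the canonical basis of $\mathbb R^{\mathcal X}$. Let $U_x$ be the translation $\mathbf e_z\mapsto\mathbf e_{z+x}$. For $I\subset\mathcal X$, let $P_I$ project onto the coordinates in $I$. View $\bigoplus_{I\subset\mathcal X}\mathbb R^{\mathcal X}$ as a subspace of $\mathbb R^p$, and set

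$$\Phi(x)=\gamma\bigoplus_IP_IU_x,\qquad\mathcal K(x,x')=\Phi(x)\Phi(x')^{\#}=\gamma^2\bigoplus_IP_IU_{x-x'}P_I .$$

This kernel is shift-invariant, and $\|\mathcal K(x,x)\|_{\rm op}\le\gamma^2$.

The $m$ characters $\omega_t:\mathcal X\to\{\pm1\}$ diagonalize the translations. That is, $U_x=\sum_t\omega_t(x)E_t$, where $E_t$ projects onto the line spanned by $\omega_t$. Therefore

$$\mathcal K(x,x')=\sum_{t=1}^m\omega_t(x)\omega_t(x')A_t,\qquad A_t=\gamma^2\bigoplus_IP_IE_tP_I\succeq0 .$$

Since $m\le T$, Assumption 2 holds.

Let $h_I(x)$ be the image under $\Phi(x)$ of the vector equal to $R\mathbf e_0$ in block $I$ and to zero elsewhere. Then $\|h_I\|\le R$ and $\|h_I(x)\|=\gamma R\,\mathbb 1\{x\in I\}$. Take $X$ uniform and $Y=0$, and let $n_x$ be the number of observations equal to $x$. With $\Delta=f(\gamma R)-f(0)$,

$$\max_I\big(\mathcal R(h_I)-\hat{\mathcal R}_n(h_I)\big)=\Delta\sum_x\Big(\frac1m-\frac{n_x}n\Big)_+=\frac\Delta{2n}\sum_x\Big|n_x-\frac nm\Big|.$$

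Each $n_x$ is binomial with variance $s^2\ge n/(2m)\ge\frac12$. Its fourth central moment is at most $s^2+3s^4\le5s^4$. Hölder's inequality gives $\mathbb E|n_x-n/m|\ge s/\sqrt5$. The expected maximum is thus at least $\Delta\sqrt{m/(40n)}$, and the claim follows since $\sqrt{120}\le11$. ∎

### A.5. Proofs of Theorem 5 and Proposition 2

#### A.5.1. Localization

Let $r=3R\sqrt\lambda$ and $\mathcal B=\{g\in\mathcal H_{\mathcal K}:\|g\|_\lambda\le r\}$. Every $g\in\mathcal B$ satisfies $\|g\|\le3R$, hence $\|g(x)\|\le3\gamma R$. Consider the functions

$$(x,y)\mapsto f(\|g(x)+h^*(x)-y\|)-f(\|h^*(x)-y\|),\qquad g\in\mathcal B.$$

They are bounded by $3L\gamma R$ in absolute value, and their variance is at most $L^2r^2$. Their Rademacher average $\mathfrak R'_n$ is that of the ball of radius $r$ for the kernel $\mathcal K_\lambda$, with outputs $y_i-h^*(x_i)$. We bound it in two ways.

- If $N_{\rm tr}<\infty$, apply Theorem 2(i) with $d=N_{\rm tr}/N_{\rm op}$ and $v=\frac1n\sum_i\big(\|\mathcal K_\lambda(x_i,x_i)\|_{\rm op}+\operatorname{Tr}\mathcal K_\lambda(x_i,x_i)/d\big)$. Note that $\mathbb Ev=2N_{\rm op}$.
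- Under Assumption 2, (12) shows that $\mathcal B$ lies in the corresponding ball for the kernel $\bar k\,\mathbf I_{\mathcal Y}$. That ball has kernel $\bar k_\lambda\mathbf I_{\mathcal Y}$, so Theorem 2(ii) applies with one term.

Jensen's inequality then gives $\mathbb E\mathfrak R'_n\le C'Lr\sqrt{\mathcal N(\lambda)/n}$, with $C'$ absolute.

Let $Z$ be the supremum over this class of the mean minus the empirical mean. We use Theorem 2.1 of Bartlett et al. (2005). For functions with values in an interval of length $\beta$ and variance at most $s^2$, it states that, with probability at least $1-e^{-t}$,

$$Z\le4\,\mathbb E\mathfrak R'_n+s\sqrt{2t/n}+\frac{4\beta t}{3n}.$$

Here $s=Lr$ and $\beta=6L\gamma R$. If the constant in the hypothesis of Theorem 5 is large enough, the right-hand side is smaller than $3\mu\lambda R^2$.

On this event, let $\|g\|_\lambda=r$. By Assumption 3, the objective of (1) at $h^*+g$ exceeds its value at $h^*$ by at least

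$$\mu\,\mathbb E\|g(X)\|^2+\mu\lambda\big(\|g\|^2-2R\|g\|\big)-Z\ \ge\ 9\mu\lambda R^2-6\mu\lambda R^2-Z\ >\ 0 .$$

The objective is convex, so its minimizer satisfies $\|\hat h-h^*\|_\lambda<r$. ∎

#### A.5.2. Quadratic Growth

Let $F=f(\|\cdot\|)$. In both cases $F$ is Lipschitz and almost surely differentiable at $\xi$. The optimality of $h^*(X)$ therefore gives $\mathbb E[\nabla F(\xi)\mid X]=0$. Write $z=h(X)-h^*(X)$, so that $\|z\|\le3\gamma R$. Then

$$\mathcal R(h)-\mathcal R(h^*)=\mathbb E\,D(\xi,z),\qquad D(\xi,z)=F(\xi+z)-F(\xi)-\langle\nabla F(\xi),z\rangle\ge0 .$$

For the Huber loss, suppose that $\|\xi\|\le\kappa/2$. Then $D(\xi,z)=\|z\|^2/2$ when $\|z\|\le\kappa/2$. For larger $\|z\|$, convexity in $z$ gives $D(\xi,z)\ge\kappa\|z\|/4\ge\kappa\|z\|^2/(12\gamma R)$.

For the $\epsilon$-SVR loss, suppose that $\|\xi\|>\epsilon$, and let $e=\xi/\|\xi\|$. Then

$$D(\xi,z)\ge\|\xi+z\|-\langle e,\xi+z\rangle\ge\frac{\|z\|^2-\langle z,e\rangle^2}{2(\|\xi\|+3\gamma R)} .$$

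In each case, taking the conditional expectation given $X$ proves the claim. ∎
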